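# The Price of Decision-Blindness in Decision-Focused Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic decision-focused (DF) divergence of Liu and Liu (2026) measures regret for one given feasible region. A population, however, is often summarized by representative profiles before the feasible region is known. We ask how much worst-case regret this decision-blindness adds, and we show that the answer is a factor of two. Consider any population in any dimension, with coefficients and decisions scaled to the unit ball. If $N$ profiles tailored to each feasible region keep the DF divergence below $\Delta$, then one set of $M$ profiles and one coupling keep the regret below $2\Delta+3\sqrt{N/M}$ for all regions at once. The factor two cannot be improved. When decisions may carry fixed charges, an i.i.d. sample attains this bound, and we characterize both optimal regrets through couplings of the population with itself. Finally, with $e^{\rho d}$ profiles in dimension $d$, the worst-case decision-blind regret converges to exactly $e^{-2\rho}$, whereas optimal Wasserstein reduction can incur $e^{-\rho}/8$.

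## 1. Introduction

Replacing a distribution by a small number of representative points is a basic step in stochastic programming, market segmentation, and data compression. Classical methods choose these points by a geometric criterion. When the points serve as objective coefficients of a linear program, the regret of the resulting decisions is a more relevant criterion. The optimistic DF divergence of Liu and Liu (2026) measures this regret by optimal transport, and their experiments show that decision-blind couplings can incur much larger regret.

The DF divergence requires the feasible region as an input, and this input is often unavailable when the representatives are chosen. A hospital may define patient categories years before it knows which care plans it can staff. A retailer may use the same customer segments for many assortment problems. This raises the following question.

> *How much more regret is unavoidable when the representatives of a population are chosen before the feasible region is known, rather than after?*

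Two obstacles rule out the usual arguments. The DF divergence has no triangle inequality. In addition, the feasible region may depend on the representatives and may have arbitrarily many extreme points, so bounds that count optimal decisions do not apply.

### 1.1. Reducing a population before the feasible region is known

Let $W_S(\mu,\nu)$ be the optimistic DF divergence for the feasible region $S$. We compare

$$F_N=\sup_S\inf_\mu W_S(\mu,\nu)\qquad\text{and}\qquad B_N=\inf_\mu\sup_S W_S(\mu,\nu),$$

where $\mu$ has at most $N$ atoms, which we call *profiles*. Table 1 summarizes the comparison.

| | Decision-focused regret $F_N$ | Decision-blind regret $B_N$ |
|---|---|---|
| Profiles are chosen | after $S$ is known | before $S$ is known |
| Governing couplings of $\nu$ with itself | dependence at most $N$ | at most $N$ latent types |
| Limit for the uniform law on the sphere, $N=e^{\rho d}$ | $1-\sqrt{1-e^{-2\rho}}$ | $e^{-2\rho}$ |

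*Table 1. The two reduction problems. Sections 4 and 5 establish the last two rows.*

**Contributions.** We make three contributions.

- **A factor-two bound for every population (Section 3).** We prove $B_M\le 2F_N+3\sqrt{N/M}$, with no dependence on the dimension or on the number of extreme points. A relative version also holds. If tailored profiles always retain a fraction $\alpha$ of the value of personalization, then blind profiles retain a fraction $\alpha^2$, up to the same additive term.
- **A characterization through self-couplings (Section 4).** With fixed charges, we express both regrets through the regret of a population that does not change, without losing a constant factor in regret. We also show that the empirical measure satisfies the factor-two bound.
- **Sharpness and the exact worst case (Section 5).** The factor two and the fraction $\alpha^2$ are both optimal. We also determine the exact high-dimensional limit of the largest decision-blind regret over all populations.

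**Organization of the paper.** Section 2 defines the two reduction problems. Sections 3–5 state the results, and Section 6 concludes. All proofs are in the appendix.

### 1.2. Literature review

**Scenario reduction.** Dupačová et al. (2003) reduce distributions under transport metrics, and Bertsimas and Mundru (2023) use a regret-based cost for one given problem. Rujeerapaiboon et al. (2022) prove essentially tight constant-factor bounds on the loss from restricting profiles to the original support. That comparison concerns a fixed metric. For a fixed metric, the triangle inequality also relates quantization error to sampling error (Canas and Rosasco 2012).

**Quantization for decisions.** Approximation at the square of the geometric rate is known for a given convex body (Dudley 1974), for mutual information (Kartowsky and Tal 2017), and for a given Bregman divergence (Boutoille and Pagès 2026). A supremum over decision problems, as in $B_N$, is a deficiency in the sense of Le Cam (1964). Closest in spirit to our question, Harbuzova et al. (2026) show that one codebook is nearly optimal for all weighted quadratic distortions. To our knowledge, no earlier result compares blind and tailored reduction over all linear programs for each individual population.

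**Coding under a distribution constraint.** Our sampling step uses the soft-covering idea of Wyner (1975); see also Cuff (2013). The two classes of couplings in Section 4 parallel output-constrained coding with and without common randomness (Saldi et al. 2015). For squared error, a factor of two appears in that setting (Blau and Michaeli 2019), and the limits in Table 1 are one half of the corresponding Gaussian distortion–rate functions. Those results concern one fixed loss and a constrained output law. We leave the output law free and choose the loss adversarially.

## 2. Decision-Focused and Decision-Blind Reduction

This section describes the family of downstream problems and defines the two regrets.

### 2.1. Downstream problems and regret

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let the population for evaluation $\nu$ be a probability measure on $\mathbb B$. A *plan* is a pair $(b,w)\in\mathbb R\times\mathbb B$. It costs $b+w^\top y$ for an individual with coefficient vector $y$.

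We fix a nonempty convex set $\mathcal W\subseteq\mathbb R\times\mathbb B$ of conceivable plans. The feasible region is an unknown member of

$$\mathcal S:=\{\text{nonempty polytopes }S\subseteq\mathcal W\}.$$

This is the model of Liu and Liu (2026) with coefficient vector $(1,y)$. The case $\mathcal W=\{0\}\times\mathcal W_0$ is their model with coefficient vector $y$. We say that $\mathcal W$ *allows fixed charges* if $\mathcal W=\mathbb R\times\mathcal W_0$. If coefficients and decisions lie in balls of other radii, the additive terms below are multiplied by the product of the radii.

For $S\in\mathcal S$, let $(b_S(x),w_S(x))$ be the optimal plan for $x$, with ties broken lexicographically. Write

$$c_S(x,y):=b_S(x)+w_S(x)^\top y,\qquad z_S(y):=c_S(y,y),\qquad Z(S):=\int z_S\,d\nu .$$

The optimal value $z_S$ is concave and 1-Lipschitz. The SPO loss of Elmachtoub and Grigas (2022) is $\ell_S(x,y):=c_S(x,y)-z_S(y)\ge0$, and

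$$\ell_S(x,y)+\ell_S(y,x)=(y-x)^\top\big(w_S(x)-w_S(y)\big)\le 2\|x-y\|. \tag{1}$$

The optimistic DF divergence is $W_S(\mu,\nu):=\inf_{\gamma\in\Gamma(\mu,\nu)}\int\ell_S\,d\gamma$, where $\Gamma(\mu,\nu)$ is the set of couplings.

### 2.2. The two reduction problems

**Definition 1 (Focused and blind regret).** Let $\mathcal P_N$ be the set of probability measures supported on at most $N$ points of $\mathbb R^d$. Define

$$F_N(S):=\inf_{\mu\in\mathcal P_N}W_S(\mu,\nu),\qquad F_N:=\sup_{S\in\mathcal S}F_N(S),\qquad B_N:=\inf_{\mu\in\mathcal P_N}\sup_{S\in\mathcal S}W_S(\mu,\nu).$$

Clearly $F_N\le B_N$. In the definition of $B_N$, the coupling may still depend on $S$. The next proposition shows that this freedom has no value.

Call $(\xi,Y)$ a *martingale pair* if $\mathbb E[Y\mid\xi]=\xi$. Call it an *$N$-segmentation* if, in addition, $Y\sim\nu$ and $\xi$ takes at most $N$ values. A segmentation assigns individuals to segments, possibly at random, and uses the segment means as profiles. Its regret is

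$$\mathbb E\,\ell_S(\xi,Y)=\mathbb E\,z_S(\xi)-Z(S). \tag{2}$$

**Proposition 1 (One coupling for all feasible regions).** *For every finitely supported $\mu$,*

$$\sup_{S\in\mathcal S}W_S(\mu,\nu)=\min_{\gamma\in\Gamma(\mu,\nu)}\sup_{S\in\mathcal S}\int\ell_S\,d\gamma .$$

*Moreover, $F_N(S)=\inf\mathbb E\,\ell_S(\xi,Y)$ and $B_N=\inf\sup_S\mathbb E\,\ell_S(\xi,Y)$, where both infima range over $N$-segmentations.*

## 3. A Factor-Two Bound for Every Population

Let $\Pi(S):=z_S\big(\int y\,d\nu\big)-Z(S)\ge0$. This is the *value of personalization*: the saving from giving each individual their own optimal plan instead of the best common plan.

**Theorem 1 (The price of decision-blindness).** *Let $a\ge0$ and $\beta\in[0,1]$, and suppose that $F_N(S)\le a+\beta\,\Pi(S)$ for every $S\in\mathcal S$. Then, for every $M\ge1$, there is an $M$-segmentation $(\xi,Y)$ such that*

$$\mathbb E\,\ell_S(\xi,Y)\le(2-\beta)\big(a+\beta\,\Pi(S)\big)+3\sqrt{N/M}\qquad\text{for every }S\in\mathcal S. \tag{3}$$

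*In particular, for every population and all $N,M\ge1$,*

$$F_M\le B_M\le 2F_N+3\sqrt{N/M}. \tag{4}$$

By (4), using $9/\eta^2$ times as many profiles brings the blind regret within $\eta$ of twice the focused regret, whatever the dimension. Any structure in $\nu$ or $\mathcal W$ that helps tailored reduction for all regions therefore helps blind reduction as well.

Taking $a=0$ gives the relative version, because $1-(2-\beta)\beta=(1-\beta)^2$. In both versions the benchmark is a guarantee that holds across the family $\mathcal S$. The theorem does not compare with $F_N(S)$ region by region.

The proof explains the factor two. A minimax argument first produces a mixture of segmentations with regret at most $F_N$ for all regions. We then sample $M$ of its segments. An adversary who sees the sample can tailor the region to it, and a second minimax argument shows that this adds at most another $F_N$, up to the sampling error.

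**Remark 1 (Additional profiles are necessary).** No constant factor is valid when $M=N$ and the additive term is dropped. For every $N$, there is a one-dimensional instance with $B_N>0$ and $B_N\ge(N/4)F_N$.

## 4. Characterization through Self-Couplings

Liu and Liu (2026) observe that independent coupling reports positive regret even for a population that has not changed. We show that two refinements of this regret determine $F_N$ and $B_N$.

For random vectors $U,V$, let $f$ be the density of their joint law with respect to the product of the marginals, and set

$$\mathcal I(U,V):=\iint f^2\,dP_U\,dP_V .$$

We set $\mathcal I=\infty$ if there is no density. Thus $\log\mathcal I$ is the order-two Rényi analogue of mutual information.

**Definition 2 (Self-coupling regrets).** Let $(X,Y)$ range over couplings of $\nu$ with itself, and define

$$R^{\rm dep}_N:=\sup_{S\in\mathcal S}\inf\big\{\mathbb E\,\ell_S(X,Y):\ \mathcal I(X,Y)\le N\big\},$$

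$$R^{\rm type}_N:=\sup_{S\in\mathcal S}\inf\big\{\mathbb E\,\ell_S(X,Y):\ X,Y\text{ are independent given some }K\in\{1,\dots,N\}\big\}.$$

The first quantity limits how much an individual's earlier coefficients reveal about the later ones, as the entropic regret of Liu and Liu does. The second requires all persistence to pass through one of $N$ latent types. For $N=1$, both equal the largest independent-coupling regret of $\nu$ against itself.

**Theorem 2 (Characterization of the two regrets).** *For all $N,M\ge1$,*

$$F_M\le R^{\rm dep}_N+2\sqrt{N/M},\qquad B_M\le R^{\rm type}_N+3\sqrt{N/M}. \tag{5}$$

*If $\mathcal W$ allows fixed charges, then also*

$$R^{\rm dep}_N\le F_N,\qquad R^{\rm type}_N\le B_N. \tag{6}$$

In $R^{\rm type}_N$, the coupling is chosen after the feasible region. Theorem 2 therefore lets us evaluate the blind problem one region at a time, with leading constant one. We use this in Section 5.

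The segmentation in Theorem 1 comes from minimax arguments. With fixed charges, the profiles can simply be sampled.

**Theorem 3 (Uniform guarantee for the empirical measure).** *Suppose that $\mathcal W$ allows fixed charges, and let $\hat\nu_M$ be the empirical measure of $M$ independent draws from $\nu$. For every $N\ge1$,*

$$F_M\le B_M\le\mathbb E\sup_{S\in\mathcal S}W_S(\hat\nu_M,\nu)\le2F_N+3\sqrt{N/M}.$$

The expectation may be read as an outer expectation. The estimation bound of Liu and Liu concerns one region fixed before sampling, and it grows with the number of optimal decisions. For the divergence between a population and its own sample, Theorem 3 covers all regions simultaneously, including regions designed after seeing the sample. It also bounds the error from both sides for each population.

## 5. Sharpness and Comparison with Wasserstein Reduction

In this section, $\{0\}\times\mathbb B\subseteq\mathcal W\subseteq\mathbb R\times\mathbb B$, so the results hold with or without fixed charges.

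**Theorem 4 (Exact high-dimensional limits).** *Let $d\to\infty$ and $(\log N)/d\to\rho\in(0,\infty)$, and put $t:=\sqrt{1-e^{-2\rho}}$.*

*(i) The supremum of $B_N$ over all populations on $\mathbb B$ converges to $e^{-2\rho}$.*

*(ii) If $\nu$ is uniform on the unit sphere, then $F_N\to1-t$ and $B_N\to1-t^2=e^{-2\rho}$.*

By part (i), a fixed regret tolerance $\Delta\in(0,1)$ can be met for all feasible regions with $\Delta^{-d/2}e^{o(d)}$ profiles, and some populations require this many. In part (ii), the ratio of the two limits is $1+t$, which approaches two as $\rho$ grows.

**Corollary 1 (Optimality of the constants).** *Let $\epsilon(\cdot)$ be any function with $\epsilon(u)\to0$ as $u\downarrow0$. No inequality $B_M\le cF_N+\epsilon(N/M)$ with $c<2$ holds for all instances. Likewise, for each $\beta\in(0,1)$, the factor $2-\beta$ in (3) cannot be reduced, even if $a=0$ and $\epsilon(N/M)$ replaces the additive term.*

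The standard decision-blind method has no such guarantee.

**Proposition 2 (Wasserstein reduction loses a square root).** *For all $d\ge2$ and $M\ge1$, there are a population $\nu$ and a region $S$ with two extreme points such that every minimizer $\mu$ of the quadratic Wasserstein distance to $\nu$ over $\mathcal P_M$ satisfies*

$$W_S(\mu,\nu)=\tfrac18M^{-1/(d-1)}.$$

With $M=e^{\rho d+o(d)}$, this regret tends to $e^{-\rho}/8$, whereas the best blind reduction incurs at most $e^{-2\rho}+o(1)$. The ratio is unbounded in $\rho$. The large regret is therefore due to the Wasserstein criterion, and it can be avoided without knowing the feasible region.

## 6. Conclusion

Choosing profiles before the feasible region is known at most doubles the worst-case regret, up to an additive term that depends only on the ratio of the two profile budgets. The factor two is sharp. With fixed charges, it is the gap between limiting the dependence in a self-coupling and limiting its number of latent types. We have not determined whether the order $\sqrt{N/M}$ of the additive term is optimal, or how to compute the segmentation of Theorem 1 efficiently for a general $\mathcal W$.

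## References

- Bertsimas D, Mundru N (2023) Optimization-based scenario reduction for data-driven two-stage stochastic optimization. *Oper. Res.* 71(4).
- Blau Y, Michaeli T (2019) Rethinking lossy compression: The rate-distortion-perception tradeoff. *ICML*.
- Boutoille G, Pagès G (2026) Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354.
- Canas G, Rosasco L (2012) Learning probability measures with respect to optimal transport metrics. *NeurIPS*.
- Cuff P (2013) Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59(11).
- Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- Dupačová J, Gröwe-Kuska N, Römisch W (2003) Scenario reduction in stochastic programming. *Math. Programming* 95.
- Elmachtoub AN, Grigas P (2022) Smart "predict, then optimize." *Management Sci.* 68(1).
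- Fan K (1953) Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.
- Gozlan N, Roberto C, Samson PM, Tetali P (2017) Kantorovich duality for general transport costs and applications. *J. Funct. Anal.* 273.
- Harbuzova A, Ordentlich O, Polyanskiy Y (2026) Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.
- Kartowsky A, Tal I (2017) Greedy-merge degrading has optimal power-law. arXiv:1701.02119.
- Le Cam L (1964) Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.
- Liu M, Liu S (2026) Decision-focused optimal transport. arXiv:2602.02800.
- Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- Rogers CA (1963) Covering a sphere with spheres. *Mathematika* 10.
- Rujeerapaiboon N, Schindler K, Kuhn D, Wiesemann W (2022) Scenario reduction revisited: Fundamental limits and guarantees. *Math. Programming* 191.
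- Saldi N, Linder T, Yüksel S (2015) Output constrained lossy source coding with limited common randomness. *IEEE Trans. Inform. Theory* 61(9).
- Wyner AD (1975) The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21(2).

## Appendix. Additional Results and Proofs

### A.1. Additional results and proofs for Section 2

We use the following case of the minimax theorem of Fan (1953, Theorem 2).

**Lemma 1 (Minimax).** *Let $\mathcal C$ be a nonempty, convex, weakly compact set of probability measures, and let $\Theta$ be a set closed under convex combinations. If the real function $\Phi(P,\theta)$ is continuous and affine in $P$ and affine in $\theta$, then $\min_P\sup_\theta\Phi=\sup_\theta\min_P\Phi$.*

No topology on $\Theta$ is needed. We mostly take $\Theta=\mathcal S$ with Minkowski combinations, which stay in $\mathcal S$ because $\mathcal W$ is convex. The lexicographic minimizer over $\lambda S+(1-\lambda)S'$ is the same combination of the minimizers over $S$ and $S'$. Hence $c_S$, $z_S$, $\ell_S$, $Z(S)$, and $\Pi(S)$ are affine in $S$.

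We also use four facts about random vectors in $\mathbb B$.

**(a)** If $U$ takes at most $N$ values, then $\mathcal I(U,V)\le N$. Indeed, $f(u,\cdot)\le1/\mathbb P(U=u)$, so each value $u$ contributes at most one.

**(b)** For a fixed law of $V$, the joint laws with $\mathcal I(U,V)\le N$ form a convex, weakly compact set. This follows from
$$\mathcal I(U,V)=\sup_{\varphi\text{ continuous}}\Big\{2\,\mathbb E\,\varphi(U,V)-\iint\varphi^2\,dP_U\,dP_V\Big\}.$$
The martingale condition is also linear and weakly closed. Therefore the set $\mathcal M_N(\pi)$ of laws of martingale pairs $(U,V)$ with $V\sim\pi$ and $\mathcal I(U,V)\le N$ is convex and compact.

**(c)** If $X$ and $Y$ are independent given $\xi$, then $\mathcal I(X,Y)\le\mathcal I(\xi,Y)$. The density of $(X,Y)$ at $(x,y)$ is $\mathbb E[f(\xi,y)\mid X=x]$, so this is Jensen's inequality.

**(d)** If the law of $X$ is fixed and $b,w$ are bounded Borel maps, then $\mathbb E[b(X)+w(X)^\top\xi]$ is weakly continuous in the law of $(X,\xi)$. To see this, approximate $b$ and $w$ by continuous maps in $L^1(P_X)$.

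**Proof of Proposition 1.** The first identity is Lemma 1 with $\mathcal C=\Gamma(\mu,\nu)$. Next, let $(X,Y)$ couple some $\mu\in\mathcal P_N$ with $\nu$, and put $\xi:=\mathbb E[Y\mid X]$. Then $(\xi,Y)$ is an $N$-segmentation. For every $S$,
$$\mathbb E\,\ell_S(X,Y)=\mathbb E\,c_S(X,\xi)-Z(S)\ge\mathbb E\,z_S(\xi)-Z(S)=\mathbb E\,\ell_S(\xi,Y).$$
Conversely, every $N$-segmentation couples a member of $\mathcal P_N$ with $\nu$. Both formulas follow. ∎

### A.2. Additional results and proofs for Section 3

**Lemma 2 (Sampling under bounded dependence).** *Let $U,V\in\mathbb B$ have density $f$ and $\mathcal I(U,V)\le N$. Let $U_1,\dots,U_M$ be independent copies of $U$, and put $\hat f(v):=\frac1M\sum_if(U_i,v)$.*

*(i) $\mathbb E\int|\hat f-1|\,dP_V\le\sqrt{(N-1)/M}$.*

*(ii) There is a random variable $\mathcal E\ge0$ with $\mathbb E\,\mathcal E\le(\sqrt{N-1}+\sqrt N)/\sqrt M$ such that, almost surely,*
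$$\frac1M\sum_iz_S(U_i)\le\mathbb E\,c_S(V,U)+\mathcal E\qquad\text{for all }S\in\mathcal S.$$

**Proof.** (i) For almost every $v$, the variable $\hat f(v)$ has mean one. The integral of its variance against $P_V$ is $(\mathcal I(U,V)-1)/M$. Apply the Cauchy–Schwarz inequality.

(ii) Put $\hat m(v):=\frac1M\sum_if(U_i,v)U_i$ and $m(v):=\mathbb E\,\hat m(v)$. Since $\|U\|\le1$, the same calculation gives $\mathbb E\int\|\hat m-m\|\,dP_V\le\sqrt{N/M}$.

Almost surely, each $f(U_i,\cdot)P_V$ is a probability measure. Integrate $z_S(U_i)\le c_S(v,U_i)$ against this measure and average over $i$. This gives
$$\frac1M\sum_iz_S(U_i)-\mathbb E\,c_S(V,U)\le\int b_S\,(\hat f-1)\,dP_V+\int w_S^\top(\hat m-m)\,dP_V .$$
By (1), $b_S(v)-z_S(0)=\ell_S(v,0)\in[0,2]$. Because $\int(\hat f-1)\,dP_V=0$, we may replace $b_S$ by $b_S-z_S(0)-1$, which has absolute value at most one. Thus $\mathcal E:=\int(|\hat f-1|+\|\hat m-m\|)\,dP_V$ works for all $S$. ∎

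**Lemma 3 (From bounded dependence to a segmentation).** *Let $(\xi,Y)$ have its law in $\mathcal M_N(\nu)$, and let $X\in\mathbb B$ satisfy $\mathcal I(\xi,X)\le N+1$. For every $M$, there is an $M$-segmentation $(\xi',Y')$ with*
$$\mathbb E\,\ell_S(\xi',Y')\le\mathbb E\,c_S(X,\xi)-Z(S)+3\sqrt{N/M}\qquad\text{for all }S\in\mathcal S.$$

**Proof.** Draw independent copies $\xi_1,\dots,\xi_M$ of $\xi$. With this one sample, apply Lemma 2(i) to $(\xi,Y)$, whose density we denote by $f$, and Lemma 2(ii) to $(\xi,X)$. The two errors satisfy
$$\mathbb E\Big[\int|\hat f-1|\,d\nu+\mathcal E\Big]\le\frac{\sqrt{N-1}+\sqrt N+\sqrt{N+1}}{\sqrt M}\le3\sqrt{N/M}.$$
Almost surely, each $f(\xi_i,\cdot)\nu$ is a probability measure with mean $\xi_i$, and the conclusion of Lemma 2(ii) holds. Fix such a sample whose total error is at most $3\sqrt{N/M}$.

Let $K$ be uniform on $\{1,\dots,M\}$, and draw $\tilde Y$ from $f(\xi_K,\cdot)\nu$. Then $\tilde Y\sim\hat f\nu$. Since $\mathbb B$ has diameter two, a maximal coupling provides $Y'\sim\nu$ with $\mathbb E\|Y'-\tilde Y\|\le\int|\hat f-1|\,d\nu$.

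Put $\xi':=\mathbb E[Y'\mid K]$. Then $(\xi',Y')$ is an $M$-segmentation, and $\mathbb E\|\xi'-\xi_K\|\le\mathbb E\|Y'-\tilde Y\|$. Since $z_S$ is 1-Lipschitz,
$$\mathbb E\,z_S(\xi')\le\frac1M\sum_iz_S(\xi_i)+\int|\hat f-1|\,d\nu\le\mathbb E\,c_S(X,\xi)+3\sqrt{N/M}.$$
Now use (2). ∎

**Proof of Theorem 1.** The proof has three steps.

*Step 1: One martingale pair for all regions.* By (a), every $N$-segmentation has its law in $\mathcal M_N(\nu)$. By Proposition 1 and the hypothesis, for every $S$ the minimum of $\mathbb E\,z_S(\xi)-Z(S)-\beta\Pi(S)$ over $\mathcal M_N(\nu)$ is at most $a$. Lemma 1 gives a single pair $(\xi,Y)$ in $\mathcal M_N(\nu)$ with
$$\mathbb E\,z_S(\xi)-Z(S)\le a+\beta\,\Pi(S)\qquad\text{for all }S\in\mathcal S. \tag{7}$$
Let $\pi$ be the law of $\xi$.

*Step 2: Reducing $\pi$ a second time.* Fix $S$ and $\eta>0$, and choose $\mu\in\mathcal P_N$ with $W_S(\mu,\nu)\le a+\beta\Pi(S)+\eta$. Let $S'\subseteq S$ be the convex hull of the optimal plans for the atoms of $\mu$ and for the mean of $\nu$. Then $S'\in\mathcal S$, and $S'$ has at most $N+1$ extreme points.

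Put $g:=Z(S')-Z(S)$. Every plan used by $\mu$ belongs to $S'$, so $g\le W_S(\mu,\nu)$. The optimal values of $S$ and $S'$ agree at the mean of $\nu$, so $\Pi(S')=\Pi(S)-g$. Applying (7) to $S'$ gives
$$\mathbb E\,z_{S'}(\xi)-Z(S)\le g+a+\beta\big(\Pi(S)-g\big)\le(2-\beta)\big(a+\beta\Pi(S)\big)+\eta .$$

Let $\zeta$ be the conditional mean of $\xi$ given its optimal plan in $S'$. Then $\zeta$ takes at most $N+1$ values, so $(\zeta,\xi)$ has its law in $\mathcal M_{N+1}(\pi)$. The conditioning plan is feasible for $S$, and its cost is affine in the coefficient vector. Therefore
$$\mathbb E\,z_S(\zeta)\le\mathbb E\,c_{S'}(\xi,\zeta)=\mathbb E\,z_{S'}(\xi).$$

Let $\eta\downarrow0$ and apply Lemma 1 on $\mathcal M_{N+1}(\pi)$. We obtain a single pair $(\zeta,\xi)$ in this set with
$$\mathbb E\,z_S(\zeta)-Z(S)\le(2-\beta)\big(a+\beta\,\Pi(S)\big)\qquad\text{for all }S\in\mathcal S.$$

*Step 3: Sampling.* Since $\mathbb E[\xi\mid\zeta]=\zeta$, we have $\mathbb E\,c_S(\zeta,\xi)=\mathbb E\,z_S(\zeta)$. Glue the two pairs along $\xi$. As $\mathcal I$ is symmetric, Lemma 3 applies with $X=\zeta$ and proves (3). Taking $a=F_N$ and $\beta=0$ proves (4). ∎

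**Proof of Remark 1.** Let $n=N+1$ and $\mathcal W=\mathbb R\times[-1,1]$, and let $\nu$ be uniform on the points $y_i=i/n$, $i=1,\dots,n$. For any $S$, the slopes $w_S(y_i)$ are nonincreasing, so two consecutive slopes differ by at most $2/N$. Represent both corresponding atoms by one of them. By (1), this gives $F_N\le2/(Nn^2)$.

Now take any $N$-segmentation. The two-plan region with optimal value $-|y-s|$ has regret $G(s):=\mathbb E|Y-s|-\mathbb E|\xi-s|\ge0$. Put $\delta=1/(2n)$. One of the $n$ disjoint intervals $(y_i-\delta,y_i+\delta)$ contains no value of $\xi$. For that interval,
$$G(y_i-\delta)+G(y_i+\delta)-2G(y_i)=1/n^2 .$$
Hence $B_N\ge1/(2n^2)\ge(N/4)F_N$. ∎

### A.3. Additional results and proofs for Section 4

The next lemma is a form of Le Cam's randomization criterion and of the barycentric duality of Gozlan et al. (2017). We include a proof, in which the dual prices of the transport problem become fixed charges.

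**Lemma 4 (Prices as fixed charges).** *Let $\mathcal W=\mathbb R\times\mathcal W_0$ and $h(v):=\sup_{w\in\mathcal W_0}w^\top v$. Let $(\xi,Y)$ be a martingale pair with $Y\sim\nu$ and $\mathbb E\,z_S(\xi)-Z(S)\le a$ for all $S\in\mathcal S$. Then there is $X\sim\nu$, independent of $Y$ given $\xi$, such that*
$$\mathbb E\,\ell_S(X,Y)\le\mathbb E\,h\big(\mathbb E[Y\mid X]-X\big)\le a\qquad\text{for all }S\in\mathcal S.$$

**Proof.** Let $\omega:\mathbb B\to\mathcal W_0$ be a Borel map with finitely many values $w_i$, taken with $\nu$-probabilities $p_i$. Every coupling of $\omega_\#\nu$ with the law of $\xi$ lifts to a coupling $(X,\xi)$ with $X\sim\nu$. Kantorovich duality therefore gives
$$\min_{(X,\xi)}\mathbb E\,\omega(X)^\top\xi=\sup_q\Big\{\sum_ip_iq_i+\mathbb E\min_i\big(w_i^\top\xi-q_i\big)\Big\}.$$
The inner minimum is $z_{S_q}(\xi)$, where $S_q:=\operatorname{conv}\{(-q_i,w_i)\}\in\mathcal S$. By hypothesis,
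$$\mathbb E\,z_{S_q}(\xi)\le a+Z(S_q)\le a+\int\omega(x)^\top x\,d\nu-\sum_ip_iq_i .$$
Thus $\min\mathbb E\,\omega(X)^\top(\xi-X)\le a$ for every $\omega$.

The maps $\omega$ form a convex set. By (d) and Lemma 1, one coupling satisfies this bound for all $\omega$. Taking the supremum over $\omega$, through increasing finite subsets of a countable dense subset of $\mathcal W_0$, yields $\mathbb E\,h(\mathbb E[\xi\mid X]-X)\le a$.

Attach $Y$ independently of $X$ given $\xi$, so that $\mathbb E[Y\mid X]=\mathbb E[\xi\mid X]$. Since $X$ and $Y$ have the same law,
$$\mathbb E\,\ell_S(X,Y)=\mathbb E\,w_S(X)^\top(Y-X)\le\mathbb E\,h\big(\mathbb E[Y\mid X]-X\big).\qquad∎$$

**Proof of Theorem 2.** *First inequality in (5).* Fix $S$ and a self-coupling $(X,Y)$ with density $f$ and $\mathcal I(X,Y)\le N$. Draw $X_1,\dots,X_M$ independently from $\nu$, and put $r(y):=\min_i\ell_S(X_i,y)$. By (1), $r(y)\in[0,4]$. Assigning each $y$ to a minimizing profile shows that $F_M(S)\le\int r\,d\nu$. Moreover,
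$$r(y)\le r(y)\hat f(y)+4\big(1-\hat f(y)\big)_+\le\frac1M\sum_if(X_i,y)\,\ell_S(X_i,y)+4\big(1-\hat f(y)\big)_+ .$$
We have $\int(1-\hat f)_+\,d\nu=\frac12\int|1-\hat f|\,d\nu$. Integrating, taking expectations, and using Lemma 2(i) gives $F_M(S)\le\mathbb E\,\ell_S(X,Y)+2\sqrt{N/M}$.

*Second inequality in (5).* Let $\mathcal C$ be the set of laws of triples $(X,\xi,Y)$ such that $X\sim\nu$, the law of $(\xi,Y)$ lies in $\mathcal M_N(\nu)$, and $\mathcal I(\xi,X)\le N$. By (b), $\mathcal C$ is convex and compact.

Suppose that $X,Y\sim\nu$ are independent given a type $K\in\{1,\dots,N\}$, and put $\xi:=\mathbb E[Y\mid K]$. By (a), the law of the triple lies in $\mathcal C$. By conditional independence,
$$\mathbb E\,\ell_S(X,Y)=\mathbb E\,c_S(X,\xi)-Z(S).$$
For each $S$, the minimum of the right side over $\mathcal C$ is therefore at most $R^{\rm type}_N$. By (d) and Lemma 1, one triple achieves this bound for all $S$. Lemma 3 completes the argument.

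*Inequalities (6).* Apply Lemma 4 to the pair in (7) with $a=F_N$ and $\beta=0$. By (c), the resulting self-coupling has $\mathcal I(X,Y)\le N$, so $R^{\rm dep}_N\le F_N$.

Next, apply Lemma 4 to any $N$-segmentation, with $a$ equal to its worst-case regret. The values of $\xi$ serve as types, so $R^{\rm type}_N\le a$. Proposition 1 gives $R^{\rm type}_N\le B_N$. ∎

**Proof of Theorem 3.** The lower bounds hold by definition. For the upper bound, let $S$ have extreme points $(b_i,w_i)$, and let $D_i$ be the set on which the oracle selects the $i$th one. Put $S_q:=\operatorname{conv}\{(b_i-q_i,w_i)\}\in\mathcal S$. The strong duality result of Liu and Liu (2026, Section 3) states that
$$W_S(\hat\nu_M,\nu)=\sup_q\Big\{\sum_iq_i\,\hat\nu_M(D_i)+\int(z_{S_q}-z_S)\,d\nu\Big\}.$$
On $D_i$ we have $q_i\le z_S-z_{S_q}$. Hence
$$\sup_SW_S(\hat\nu_M,\nu)\le\sup_S\int z_S\,d(\hat\nu_M-\nu)+\sup_S\int z_S\,d(\nu-\hat\nu_M). \tag{8}$$

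Let $(X,Y)$ be the self-coupling used to prove $R^{\rm dep}_N\le F_N$. It satisfies $\mathcal I(X,Y)\le N$ and $\mathbb E\,c_S(X,Y)\le Z(S)+F_N$ for all $S$. By Lemma 2(ii) with $(U,V)=(Y,X)$, the first term in (8) has expectation at most $F_N+2\sqrt{N/M}$.

For the second term, view the sample as copies $X_1,\dots,X_M$ of $X$, and define $\hat f$ with $(U,V)=(X,Y)$. We use $|z_S-z_S(0)|\le1$ on $\mathbb B$, and then $z_S(y)\le z_S(x)+w_S(x)^\top(y-x)$:
$$\begin{aligned}
Z(S)&\le\int z_S\hat f\,d\nu+\int|\hat f-1|\,d\nu\\
&\le\int z_S\,d\hat\nu_M+\frac1M\sum_ih\big(\mathbb E[Y\mid X=X_i]-X_i\big)+\int|\hat f-1|\,d\nu .
\end{aligned}$$
The last two terms do not depend on $S$. By Lemmas 4 and 2(i), their sum has expectation at most $F_N+\sqrt{N/M}$. ∎

### A.4. Proofs for Section 5

**Proof of Theorem 4.** The proof has three steps.

*Step 1: Upper bound on $B_N$ for every population.* Rogers (1963) proved that there is an absolute constant $C$ such that, for $d\ge9$ and $0<\epsilon<1$, the ball $\mathbb B$ can be covered by at most $Cd^{5/2}\epsilon^{-d}$ balls of radius $\epsilon$. Fix $\epsilon\in(e^{-\rho},1)$ and put $n:=\lceil N/d\rceil$. For large $d$, it follows that $n$ such balls suffice.

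Given $S$, use the parametrization of Minty (1962), $T(y):=(y-w_S(y))/2\in\mathbb B$. By (1) and the inequality $u^\top v\le\|u+v\|^2/4$,
$$\ell_S(x,y)+\ell_S(y,x)\le\|T(x)-T(y)\|^2 .$$
Let the type of $y$ be the index of the first covering ball that contains $T(y)$. Let $K$ be the type of $Y\sim\nu$, and let $X$ be a conditionally independent copy of $Y$ given $K$. By symmetry,
$$\mathbb E\,\ell_S(X,Y)\le\tfrac12\,\mathbb E\|T(X)-T(Y)\|^2=\mathbb E\big\|T(Y)-\mathbb E[T(Y)\mid K]\big\|^2\le\epsilon^2 .$$
Thus $R^{\rm type}_n\le\epsilon^2$, and (5) gives $B_N\le\epsilon^2+3\sqrt{n/N}$ for every population. Letting $d\to\infty$ and then $\epsilon\downarrow e^{-\rho}$ gives $\limsup\,\sup_\nu B_N\le e^{-2\rho}$.

*Step 2: Lower bounds for the sphere.* Let $\nu$ be uniform on the unit sphere, and put $\kappa(\tau):=\nu\{y:y_1>\tau\}$. The first coordinate has density proportional to $(1-s^2)^{(d-3)/2}$, so $\kappa(\tau)=(1-\tau^2)^{d/2}e^{o(d)}$ for fixed $\tau\in(0,1)$. Hence $N\kappa(\tau)\to0$ for $\tau>t$, and $N\kappa(\tau)\to\infty$ for $\tau<t$.

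Fix $\tau\in(t,1)$ and any $N$-segmentation. Let $u_1,\dots,u_N$ be unit vectors that include the directions of all nonzero values of $\xi$. By the martingale property and a union bound,
$$\mathbb E\|\xi\|\le\mathbb E\max_k\,(u_k^\top Y)_+\le\tau+N\kappa(\tau).$$

We may test the segmentation on any compact convex subset of $\{0\}\times\mathbb B$, because inscribed polytopes approximate its optimal value uniformly on $\mathbb B$. The whole ball has optimal value $-\|y\|$ and regret $1-\mathbb E\|\xi\|$. This region does not depend on the segmentation, so
$$F_N\ge1-\tau-N\kappa(\tau).$$

For the blind regret, use the region
$$S^*:=\{0\}\times\{w\in\mathbb B:\ u_k^\top w\ge-\tau\text{ for all }k\}.$$
Its constraints give $z_{S^*}(\xi)\ge-\tau\|\xi\|$. Since $w=0$ is feasible, $z_{S^*}\le0$ everywhere. If a unit vector $y$ satisfies $\max_ku_k^\top y\le\tau$, then $w=-y$ is feasible and $z_{S^*}(y)=-1$. Hence $Z(S^*)\le-1+N\kappa(\tau)$. By (2) and Proposition 1,
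$$B_N\ge1-\tau^2-2N\kappa(\tau).$$
Letting $d\to\infty$ and then $\tau\downarrow t$ gives $\liminf F_N\ge1-t$ and $\liminf B_N\ge1-t^2$. Together with Step 1, this proves part (i) and the limit of $B_N$ in part (ii).

*Step 3: Upper bound on $F_N$ for the sphere.* Fix $\tau\in(0,t)$. For independent uniform unit vectors $u_1,\dots,u_N$,
$$\mathbb E\max_ku_k^\top Y\ge\tau-2\big(1-\kappa(\tau)\big)^N=\tau-o(1).$$
Fix vectors for which the expectation over $Y$ is at least this large. Let $\xi$ be the conditional mean of $Y$ given the maximizing index. Then $\mathbb E\|\xi\|\ge\tau-o(1)$.

For each orthogonal matrix $O$, the pair $(O\xi,OY)$ is an $N$-segmentation. If $O$ is Haar distributed, then $O\xi$ has the law of $\|\xi\|Y'$, where $Y'\sim\nu$ is independent of $\xi$. Averaging (2) over $O$ gives
$$F_N(S)\le\mathbb E\big[z_S(\|\xi\|Y')-z_S(Y')\big]\le1-\mathbb E\|\xi\|\qquad\text{for every }S. \tag{9}$$
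Letting $d\to\infty$ and then $\tau\uparrow t$ completes the proof. ∎

**Proof of Corollary 1.** Take the sphere with $N=\lceil e^{\rho d}\rceil$ and $M=dN$. By Theorem 4, the proposed inequality implies $1-t^2\le c(1-t)$. Hence $c\ge1+t$ for every $t\in(0,1)$, and so $c\ge2$.

For the second claim, take $\mathcal W=\{0\}\times\mathbb B$. Then $z_S$ is positively homogeneous, and $\Pi(S)=-Z(S)\le1$. The middle expression in (9) equals $(1-\mathbb E\|\xi\|)\Pi(S)$. If $t>1-\beta$, the hypothesis of Theorem 1 therefore holds with $a=0$ for large $d$. A version of (3) with factor $c$ would imply $1-t^2\le c\beta$. Letting $t\downarrow1-\beta$ gives $c\ge2-\beta$. ∎

**Proof of Proposition 2.** Put $\delta:=\frac12M^{-1/(d-1)}$. Take a maximal $\delta$-separated subset of the ball of radius $1/2$ in $\mathbb R^{d-1}$. The balls of radius $\delta$ around its points cover that ball, so by volume it contains at least $M$ points $v_1,\dots,v_M$.

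Let $\nu$ be uniform on the $2M$ points $(v_k,\delta/2)$ and $(v_k,-\delta/4)$, which lie in $\mathbb B$. Two points with the same index $k$ are at distance $3\delta/4$. All other distances are at least $\delta$.

The squared Wasserstein distance from $\nu$ to a measure in $\mathcal P_M$ is at least the cost of sending each point to its nearest atom. This assignment forms at most $M$ clusters. For a cluster of $s$ points, the sum of squared distances to any center is at least
$$\frac1s\sum_{\{y,y'\}}\|y-y'\|^2\ge\frac{s-1}{2}\Big(\frac{3\delta}4\Big)^2,$$
where the sum runs over unordered pairs in the cluster. Equality requires the center to be the cluster mean, and the cluster to be a singleton or a pair with a common index.

The total is therefore at least $\frac M2(3\delta/4)^2$. This value is attained exactly when the atoms are the $M$ midpoints $(v_k,\delta/8)$, so every minimizer is supported on them.

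Let $S=\{0\}\times[-e_d,e_d]$, where $e_d$ is the last coordinate vector. Every midpoint selects $w=-e_d$. This plan has regret $\delta/2$ for the half of the population with negative last coordinate, and zero regret for the other half. Thus every coupling has regret $\delta/4=\frac18M^{-1/(d-1)}$. ∎
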